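\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}{\noindent{\it Proof}. }{\hfill$\diamond$\medskip}

\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\ldepth}{ldepth}

\begin{document}

\title{Logical Depth and Computational Depth:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antunes, Matos, Souto and Vit\'anyi relate the logical depth of a string to its computational depth in a theorem with two parts. The second part is printed with its inequality opposite to the one reached in their proof, and we show that the printed form is false. We prove the theorem, with the direction corrected, from a single estimate. Their compression argument is not needed, and their error term $\min\{K(b),K(t)\}$ disappears.

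We also give short proofs of the version for incompressible programs and, with a computable increase in time, of the converse. For infinite sequences, we show that weak usefulness does not imply super depth, and we prove directly the known result that it implies order-depth.
\end{abstract}

\section{Introduction}

There are two natural ways to measure what is lost when a string $x$ has to be produced before a deadline $t$. One can ask how much longer the shortest program becomes, which gives the computational depth $\depth^t(x)$. Or one can ask what share $Q^t(x)/Q(x)$ of the a priori probability of $x$ remains. The earliest deadline that leaves a share of at least $2^{-b}$ is the logical depth $\ldepth_b(x)$.

The quantitative relation between the two is the main result of Antunes, Matos, Souto and Vit\'anyi \cite[Theorem 3.5]{AMSV}. (All references to that paper are to its arXiv version.) It makes two assertions:
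\begin{itemize}
\item[(i)] $\depth^t(x)\ge b-O(1)$ for the least $b$ with $\ldepth_b(x)=t(|x|)$;
\item[(ii)] $\ldepth_{b+\min\{K(b),K(t)\}+O(1)}(x)\ge t(|x|)$ for $b=\depth^t(x)$.
\end{itemize}
The second needs a correction. Its proof in \cite{AMSV} concludes with
\begin{equation}\label{eq.source}
\frac{Q^t(x)}{Q(x)}\ge 2^{-b-\min\{K(b),K(t)\}-O(1)},
\end{equation}
which says that the logical depth in (ii) is \emph{at most} $t(|x|)$. The printed ``at least'' is false. We therefore take the theorem to consist of (i) and (\ref{eq.source}).

{\bf Results:} Theorem~\ref{thm.main} proves (i) and (\ref{eq.source}) for all strings and all time-constructible bounds, and strengthens (\ref{eq.source}) by deleting $\min\{K(b),K(t)\}$. The proof is one inequality followed by an appeal to monotonicity. Its only outside ingredient is Levin's Coding Theorem, which the original proof also uses. Lemma~\ref{lem.false} refutes the printed form of (ii), whatever absolute constant stands for $O(1)$.

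The remaining sections are not needed for that proof. Section 4 treats two other statements that (ii) might be taken to mean. We prove (\ref{eq.source}) under the weaker hypothesis that some program printing $x$ in time $t$ can be compressed by at most $b$ bits. We also prove that large computational depth forces large logical depth, allowing a computable change of time bound.

Section 5 deduces the characterizations of super deep sequences in \cite[Theorems 6.6 and 6.7]{AMSV}. It gives a counterexample to \cite[Theorem 6.9]{AMSV}, which asserts that all weakly useful sequences are super deep. It then uses one martingale to prove the weaker conclusion, order-depth, for which that theorem is cited in \cite{MS}.

{\bf Previous work:} Logical depth is due to Bennett \cite{Ben}, and computational depth to Antunes, Fortnow, van Melkebeek and Vinodchandran \cite{AFMV}. The argument for (\ref{eq.source}) in \cite{AMSV} follows \cite[Theorem 7.7.1]{LV}. It bounds the complexity of the set of fast programs in two ways, recodes these programs by the Kraft inequality, and seeks a contradiction. A later proof, for incompressible programs, appears in \cite{ASTV,ASV13}, where it is credited to a referee; see also \cite{ASV17}. It distributes probability among programs under a budget that grows with the approximation to $Q(x)$, and it modifies the construction to obtain the second term of the minimum.

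Our proof of Theorem~\ref{thm.main} constructs no code and no semimeasure. The estimate behind it is not new: it is the easy half of the comparison of depth notions by Juedes, Lathrop and Lutz \cite{JLL}, and \cite{AMSV} uses it for (i). What we observe is that it gives the whole corrected theorem, with a better bound. Our proof for incompressible programs keeps the compression idea of \cite{Ben,LV}, but uses a fixed threshold and obtains both terms of the minimum from one inequality.

The converse, for each fixed computable time bound, goes back to \cite{JLL}. We prove it by a waiting argument like that of Bienvenu, Delle Rose and Merkle \cite[Lemma 2.6]{BDM}. The proof in \cite{JLL} that weakly useful sequences are deep combines the slow growth law with a measure-one theorem for computable sequences. Ours uses neither. It does borrow the idea of pushing a semimeasure through a reduction, as in Bienvenu and Porter's proof of the slow growth law \cite[Theorem 7]{BP}.

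\section{Preliminaries}

We use the setting of \cite{AMSV}; see \cite{LV} for background. Fix an optimal universal prefix machine $U$ with a one-way input tape, and let $\tau(p)$ be the running time of the program $p$. Only finitely many programs halt within $d$ steps, and their list is computable from $d$. Logarithms are binary. The $i$th bit of a sequence $\alpha$ is $\alpha^i$, and its prefix of length $n$ is $\alpha_n$.

\begin{definition}
\rm
The prefix complexity and the a priori probability of a string $x$ are
\[
K(x)=\min\{|p|:U(p)=x\},\qquad Q(x)=\sum_{U(p)=x}2^{-|p|}.
\]
Restricting to programs with $\tau(p)\le d$ gives $K^d(x)$ and $Q^d(x)$, where $\min\emptyset=\infty$. A function $t$ used as a superscript stands for the number $d=t(|x|)$.
\end{definition}

Both $K^d(x)$ and $Q^d(x)$ are exactly computable from $x$ and $d$, and $\sum_x Q(x)\le1$. We use the following classical result of Levin \cite{Lev}; see \cite[Section 4.3]{LV}.

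\begin{theorem}[Coding Theorem]\label{thm.coding}
(a) There is an integer $c\ge 0$ such that, for all $x$,
\[
2^{-K(x)}\le Q(x)\le 2^{c-K(x)}.
\]

(b) If $f\ge0$ is lower semicomputable and $\sum_x f(x)<\infty$, then $f(x)=O(2^{-K(x)})$, with a constant depending on $f$.
\end{theorem}

The letter $c$ always denotes the constant in (a), which depends only on $U$.

A function $t$ is time-constructible if $t(n)$ can be computed in $O(t(n))$ steps. This property survives changing finitely many values. For computable $t$, the quantity $K(t)$ may be read as the least index of $t$, as in \cite{AMSV}, or as the least complexity of an index. Under either reading, some index of $t$ has a program of length at most $K(t)+O(1)$, and only finitely many $t$ have $K(t)$ below a given bound. We use nothing else about it.

\section{Depth}

\begin{definition}
\rm
The computational depth of $x$ at time $d$ and the logical depth of $x$ at significance level $b$ are
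\[
\depth^d(x)=K^d(x)-K(x),\qquad
\ldepth_b(x)=\min\left\{d:\frac{Q^d(x)}{Q(x)}\ge2^{-b}\right\}.
\]
\end{definition}

In \cite{AMSV} the minimum ranges over the values $t(|x|)$ of time-constructible functions. This is the same, since the value at $|x|$ can be prescribed freely. Note that $\ldepth_b(x)$ is nonincreasing in $b$.

\begin{theorem}\label{thm.main}
Let $x$ be a string and let $t$ be time-constructible.

(i) If $b$ is least with $\ldepth_b(x)=t(|x|)$, then $\depth^t(x)\ge b-c$.

(ii) If $\depth^t(x)=b$, then $Q^t(x)/Q(x)\ge2^{-b-c}$, that is, $\ldepth_{b+c}(x)\le t(|x|)$.
\end{theorem}

\begin{proof}
Put $d=t(|x|)$. Under either hypothesis some program prints $x$ within $d$ steps. The sum $Q^d(x)$ is at least its largest term, so by Theorem~\ref{thm.coding}(a),
\begin{equation}\label{eq.main}
\frac{Q^d(x)}{Q(x)}\ \ge\ \frac{2^{-K^d(x)}}{2^{c-K(x)}}\ =\ 2^{-\depth^d(x)-c}.
\end{equation}
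This is (ii). For (i), put $a=\depth^d(x)+c$. If $a<b$, then
$d=\ldepth_b(x)\le\ldepth_a(x)\le d$ by (ii), and $b$ was not least. Hence $a\ge b$.
\end{proof}

Since $\min\{K(b),K(t)\}\ge0$, part (ii) implies (\ref{eq.source}). This completes the proof of the corrected theorem.

We now show that the correction is necessary. In \cite{AMSV}, a string $x$ is called $(d,b)$-deep if $d$ is the least running time of a program for $x$ of length at most $K(x)+b$. That paper uses this condition interchangeably with $\depth^d(x)=b$, so we treat each of the two hypotheses.

\begin{lemma}\label{lem.false}
For every integer $a$, positive or not, there are $x$, $b$ and a time-constructible $t$ with $\depth^t(x)=b$ and
\[
\ldepth_{b+\min\{K(b),K(t)\}+a}(x)<t(|x|).
\]
The same holds with ``$x$ is $(t(|x|),b)$-deep'' in place of ``$\depth^t(x)=b$''.
\end{lemma}

\begin{proof}
Let $e(x)$ be the least $e$ with $K^e(x)=K^{e+1}(x)<\infty$. This is a total computable function. The numbers $u(x)=K^{e(x)}(x)-K(x)$ are unbounded. Otherwise the first $x$ with $K^{e(x)}(x)\ge n$ would have complexity at least $n-O(1)$, although it is computable from $n$.

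Fix $x$ with $u=u(x)\ge1$ so large that $K(u)$ and $K(u-1)$ both exceed $c-a$, and write $e=e(x)$. For the first claim take $b=u$ and $d=e+1$. For the second take $b=u-1$ and the $d$ for which $x$ is $(d,b)$-deep; then $d>e$ because $K^e(x)>K(x)+b$.

Among the infinitely many time-constructible $t$ with $t(|x|)=d$, choose one with $K(t)\ge K(b)$. The significance level in the statement is then at least $u+c$, and (\ref{eq.main}) gives $\ldepth_{u+c}(x)\le e<d$.
\end{proof}

\section{Two Bounds on Randomness Deficiency}

Following \cite{AMSV}, but without rounding, we write
\[
\delta^d(x)=\log\frac{Q(x)}{Q^d(x)}\in[0,\infty]
\]
for the randomness deficiency of $x$ with respect to $Q^d$. Thus $\ldepth_b(x)\le d$ if and only if $\delta^d(x)\le b$.

\subsection{Incompressible programs}

Bennett's own definition of depth uses programs with $|p|\le K(p)+b$. Since $K(x)\le K(p)+O(1)$ for every program $p$ of $x$, this condition is, up to a constant, weaker than $|p|\le K(x)+b$. It still suffices for (\ref{eq.source}).

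\begin{theorem}\label{thm.incomp}
Let $t$ be computable and let $b\ge0$ be an integer. If $U(p)=x$, $\tau(p)\le t(|x|)$ and $|p|\le K(p)+b$, then
\[
\delta^t(x)\le b+\min\{K(b),K(t)\}+O(1),
\]
where the constant is independent of $x$, $p$, $b$ and $t$.
\end{theorem}

\begin{proof}
For a string $y$ and an integer $k\ge0$ let
\[
S(y,k)=\{q: U(q)=y,\ Q^{\tau(q)}(y)\le2^{-k}\}.
\]
These sets are uniformly enumerable. We have $\sum_{q\in S(y,k)}2^{-|q|}\le2^{-k}$, because all members of a finite subset are counted in $Q^{\tau(q)}(y)$ for its slowest member $q$. Hence
\[
f(q)=\sum_{(y,k):\,q\in S(y,k)}2^{k-|q|-K(y,k)}
\]
is lower semicomputable and has sum at most $1$.

Take $k=\lfloor-\log Q^t(x)\rfloor$, so that $p\in S(x,k)$ and $\delta^t(x)\le k-K(x)+c+1$. Theorem~\ref{thm.coding}(b) gives $K(p)\le|p|-k+K(x,k)+O(1)$, and therefore
\begin{equation}\label{eq.k}
k\le b+K(x,k)+O(1).
\end{equation}
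Since $k$ is computable from $x$ and an index of $t$, we have $K(x,k)\le K(x)+K(t)+O(1)$. This gives the bound with $K(t)$.

For the bound with $K(b)$, put $r=k-K(x)-b-K(b)$. We must bound $r$ above by a constant, so suppose $r\ge1$. Shortest programs for $x$, $b$ and $r$ together describe $(x,k)$, because the lengths of the first two supply $K(x)$ and $K(b)$. So $K(x,k)\le K(x)+K(b)+2\log r+O(1)$. Now (\ref{eq.k}) gives $r\le2\log r+O(1)$, whence $r=O(1)$.
\end{proof}

\subsection{The converse direction}

Computational depth does give a lower bound on logical depth if it is measured at a later time.

\begin{theorem}\label{thm.conv}
There is a computable function $h$ such that, for all $x$ and $d$,
\begin{equation}\label{eq.both}
\depth^{h(d)}(x)-c\ \le\ \delta^d(x)\ \le\ \depth^d(x)+c.
\end{equation}
In particular, $\depth^{h(d)}(x)>b+c$ implies $\ldepth_b(x)>d$.
\end{theorem}

\begin{proof}
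If $Q^d(x)=0$, the middle and right terms are infinite. Otherwise the right inequality is (\ref{eq.main}). For the left one, list the finitely many $x$ with $Q^d(x)>0$. By Theorem~\ref{thm.coding}(a), each has a program of length at most $c-\log Q^d(x)$. Run all programs until such a program has appeared for every listed $x$, and let $h(d)$ bound their running times. Then $K^{h(d)}(x)\le c-\log Q^d(x)$, and it remains to use $K(x)\ge-\log Q(x)$.
\end{proof}

Whether $K^d$ and $-\log Q^d$ are close for the same $d$ is recorded as an open problem in \cite{ASV13}. We make no claim about it.

\section{Depth of infinite strings}

\begin{definition}[\cite{AMSV}]
\rm
A sequence $\alpha$ is super deep if $\ldepth_{s(n)}(\alpha_n)>t(n)$ for almost all $n$, whenever $t$ is computable and $s:\mathbb N\to\mathbb N$ is $o(n)$.
\end{definition}

The characterizations in \cite[Theorems 6.6 and 6.7]{AMSV} follow from (\ref{eq.both}).

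\begin{theorem}\label{thm.super}
With $t$ ranging over computable functions and $s:\mathbb N\to\mathbb N$ over functions that are $o(n)$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is super deep.
\item For all $t$ and $s$, $Q(\alpha_n)\ge2^{s(n)}Q^t(\alpha_n)$ for almost all $n$.
\item For all $t$ and $s$, $\depth^t(\alpha_n)>s(n)$ for almost all $n$.
\item For all $t$, $\liminf_n\depth^t(\alpha_n)/n>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions 1 and 2 ask for $\delta^t(\alpha_n)>s(n)$ and $\delta^t(\alpha_n)\ge s(n)$, respectively. We may add a constant to $s$ and replace $t$ by $h\circ t$, so (\ref{eq.both}) makes 1, 2 and 3 equivalent. Clearly 4 implies 3. If 4 fails, then for some $t$ the ratio $\depth^t(\alpha_n)/n$ is finite and tends to $0$ along an infinite set of $n$. Taking $s(n)=\depth^t(\alpha_n)$ on that set and $s(n)=0$ elsewhere refutes 3.
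\end{proof}

A martingale is a function $D:\{0,1\}^*\to[0,\infty)$ with $2D(z)=D(z0)+D(z1)$. It is computable if its values can be computed to any given precision. A class has measure $0$ in the computable sequences if some computable martingale is unbounded along each of its computable members.

\begin{definition}[\cite{JLL,FLMR}]
\rm
A sequence $\beta$ reduces to $\alpha$ in time $r$ if some machine with oracle $\alpha$ computes each $\beta^i$ within $r(i)$ steps. The sequence $\alpha$ is weakly useful if, for some computable $r$, the class of these $\beta$ does not have measure $0$ in the computable sequences.
\end{definition}

Weak usefulness survives padding, while super depth does not. A similar padding is used for plain complexity in \cite[Theorem 3.2]{MS}.

\begin{example}
\rm
Let $\gamma$ be weakly useful, for instance the halting sequence \cite{Ben,JLL}. Let $\alpha$ have the bit $\gamma^j$ at position $2^j$ for each $j\ge1$, and zeros elsewhere. Translating queries to $\gamma$ into queries to $\alpha$ has a computable cost that does not depend on the querying machine. So $\alpha$ is weakly useful.

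Every string of length $n$ that vanishes outside the positions $2^j$ has a program of length at most $C\log(n+2)$, for a fixed integer $C$. By waiting for such a program for each of these strings, we obtain a computable $t$ with $K^t(\alpha_n)\le C\log(n+2)$. By Theorem~\ref{thm.super}, $\alpha$ is not super deep.
\end{example}

Thus \cite[Theorem 6.9]{AMSV} fails. Its proof needs an $o(n)$ function to stay below $n$ after composition with a fast-growing function. The next theorem is the form that holds. It implies that $\alpha$ is order-deep, in the sense that $\depth^t(\alpha_n)$ eventually exceeds one fixed computable, nondecreasing, unbounded function for every computable $t$; compare \cite[Theorem 4.3]{MS}.

\begin{theorem}
If $\alpha$ is weakly useful, there is a computable, nondecreasing, unbounded $g$ such that, for every computable $t$, both $\delta^t(\alpha_n)$ and $\depth^t(\alpha_n)$ are at least $g(n)-O(1)$. The constant may depend on $\alpha$ and $t$.
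\end{theorem}

\begin{proof}
Let $r$ witness weak usefulness. List the oracle machines as $M_1,M_2,\ldots$, stopping each after $r(i)$ steps on input $i$, with default answer $0$. On input $i$ they query no position beyond $2^{r(i)+1}$. Let $g(n)$ be the largest $k\le n$ such that $2^{r(i)+1}\le n$ for all $1\le i\le2k$. Then $g$ is computable, nondecreasing and unbounded. Used as an oracle, a string $x$ determines the first $2g(|x|)$ answers of $M_e$; call the string of these answers $F_e(x)$.

Let $D_y$ be the martingale that starts with capital $1$, stakes everything on the successive bits of $y$, and then stops betting. Given $t$, put
\[
D=\sum_{e\ge1}\sum_x2^{-e-g(|x|)}\,Q^t(x)\,D_{F_e(x)}.
\]
This is a computable martingale, since the terms with $e>N$ or $|x|>N$ contribute at most $2^{|z|}(2^{-N}+2^{-g(N)})$ to $D(z)$. By weak usefulness, $D$ is bounded along some computable $\beta$ that some $M_e$ computes from $\alpha$.

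The set $A=\{x:F_e(x)\text{ is a prefix of }\beta\}$ is decidable and contains every $\alpha_n$. For $x\in A$ we have $D_{F_e(x)}(\beta_m)=2^{2g(|x|)}$ for all large $m$. Applying this to finite subsets of $A$ gives
\[
\sum_{x\in A}2^{g(|x|)}Q^t(x)\ \le\ 2^e\sup_m D(\beta_m)\ <\ \infty.
\]
By Theorem~\ref{thm.coding}(b), $2^{g(n)}Q^t(\alpha_n)=O(2^{-K(\alpha_n)})$. Both bounds follow, since $2^{-K}\le Q$ and $2^{-K^t}\le Q^t$.
\end{proof}

\begin{thebibliography}{AMSV09}

\bibitem[AFMV06]{AFMV}
L. Antunes, L. Fortnow, D. van Melkebeek and N. Vinodchandran,
\newblock {\it ``Computational depth: concept and applications''},
\newblock Theoret. Comput. Sci. 354 (2006), 391--404.

\bibitem[AMSV09]{AMSV}
L. Antunes, A. Matos, A. Souto and P. Vit\'anyi,
\newblock {\it ``Depth as randomness deficiency''},
\newblock Theory Comput. Syst. 45 (2009), 724--739; arXiv:0809.2546.

\bibitem[ASTV13]{ASTV}
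L. Antunes, A. Souto, A. Teixeira and P. Vit\'anyi,
\newblock {\it ``On the logical depth function''},
\newblock arXiv:1301.4451, 2013.

\bibitem[ASV13]{ASV13}
L. Antunes, A. Souto and P. Vit\'anyi,
\newblock {\it ``On logical depth and the running time of shortest programs''},
\newblock arXiv:1310.6976, 2013.

\bibitem[ASV17]{ASV17}
L. Antunes, A. Souto and P. Vit\'anyi,
\newblock {\it ``On the rate of decrease in logical depth''},
\newblock Theoret. Comput. Sci. 702 (2017), 60--64.

\bibitem[Ben88]{Ben}
C. Bennett,
\newblock {\it ``Logical depth and physical complexity''},
\newblock in The Universal Turing Machine: A Half-Century Survey, Oxford University Press, 1988, 227--257.

\bibitem[BDM21]{BDM}
L. Bienvenu, V. Delle Rose and W. Merkle,
\newblock {\it ``Relativized depth''},
\newblock arXiv:2112.04451, 2021.

\bibitem[BP24]{BP}
L. Bienvenu and C. Porter,
\newblock {\it ``Bridging computational notions of depth''},
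\newblock arXiv:2403.04045, 2024.

\bibitem[FLMR05]{FLMR}
S. Fenner, J. Lutz, E. Mayordomo and P. Reardon,
\newblock {\it ``Weakly useful sequences''},
\newblock Inform. and Comput. 197 (2005), 41--54.

\bibitem[JLL94]{JLL}
D. Juedes, J. Lathrop and J. Lutz,
\newblock {\it ``Computational depth and reducibility''},
\newblock Theoret. Comput. Sci. 132 (1994), 37--70.

\bibitem[Lev74]{Lev}
L. Levin,
\newblock {\it ``Laws of information conservation (nongrowth) and aspects of the foundation of probability theory''},
\newblock Probl. Inform. Transm. 10 (1974), 206--210.

\bibitem[LV97]{LV}
M. Li and P. Vit\'anyi,
\newblock {\it ``An introduction to Kolmogorov complexity and its applications''},
\newblock Springer, 2nd edition, 1997.

\bibitem[MS17]{MS}
P. Moser and F. Stephan,
\newblock {\it ``Depth, highness and DNR degrees''},
\newblock Discrete Math. Theor. Comput. Sci. 19 (2017); arXiv:1511.05027.

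\end{thebibliography}

\end{document}
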